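# Double Sampling Randomized Smoothing without the Concentration Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard certificates for randomized smoothing give an $\ell_2$ radius that does not grow with the input dimension $d$. Li et al. (2022) proved that Double Sampling Randomized Smoothing (DSRS), which reads one additional probability, certifies radius $0.02\sigma\sqrt d$ at noise level $\sigma$. Their theorem assumes *concentration*: the base classifier must be correct almost everywhere on a ball of radius about $\sigma\sqrt d$. We remove this assumption by letting the additional distribution produce a group of $n$ correlated noise vectors. With $n=O(d)$, one probability under one classifier-independent distribution certifies, for **every** base classifier, the radius on which the smoothed classifier keeps a prescribed margin. This holds up to any fixed multiple of $\sigma\sqrt d$, with a loss that is an arbitrarily small fraction of $\sigma\sqrt d$. When concentration holds with local error rate $\epsilon$, the best certifiable radius is $\Theta(\sigma\sqrt{\min\{d,n\ln(1/\epsilon)\}})$, and the case $n=1$, $\epsilon=0$ contains the theorem of Li et al. Our lower bound shows that the group size $\Theta(d)$ is optimal, even if $e^{o(d)}$ ordinary additional probabilities are known exactly.

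## 1. Introduction

Small perturbations can change the predictions of neural networks, which has led to defenses with provable guarantees. Randomized smoothing (Lecuyer et al., 2019; Li et al., 2019; Cohen et al., 2019) predicts by a vote over noisy copies of the input and applies to arbitrary models. Its usual certificate depends only on class probabilities under the noise. Certificates of this kind give an $\ell_\infty$ radius that vanishes with the dimension (Yang et al., 2020; Blum et al., 2020; Kumar et al., 2020).

DSRS (Li et al., 2022) also reads the true-class probability under a second distribution. Its main theorem gives an $\ell_2$ radius of $0.02\sigma\sqrt d$, and hence a constant $\ell_\infty$ radius, under concentration. Any error set of positive volume in a ball of radius about $\sigma\sqrt d$ violates that hypothesis, however robust the smoothed classifier is. This leaves two questions. ***Q1**: Can one additional probability certify a radius of order $\sqrt d$ whenever the smoothed classifier really is that robust? **Q2**: How rich must the additional information be?*

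We answer both by measuring the probability of an event that involves $n$ evaluations of the base classifier. The smoothed classifier is unchanged. Like the theorem of Li et al., our results concern what follows from accurately known probabilities, and do not give polynomial Monte Carlo sample bounds (see Section 5). Our *contributions* are:

- With $n=O(d)$, one additional probability certifies nearly the true robust radius, with no assumption on the base classifier (Theorem 1).
- For every $n\ge1$, we extend the DSRS theorem to classifiers that make errors inside the ball (Theorem 2).
- We prove a matching lower bound, valid for arbitrary additional distributions and exact probabilities (Theorem 3).
- We extend the assumption-free certificate to every norm and every smoothing density (Theorem 4).

**Related Work.** The closest work is Li et al. (2022), who use the generalized Gaussian noise of Zhang et al. (2020) and study relaxations of concentration numerically. Shu et al. (2024) improve the constant in front of $\sigma\sqrt d$ with exponential generalized Gaussian noise, still under exact concentration.

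Three earlier results reach the true radius without concentration. Li et al. (2022, Theorem 1) need an additional distribution supported on the classifier's own decision region. Mohapatra et al. (2020) need all derivatives of the Gaussian-smoothed classifier. Ettedgui et al. (2022) approximate the perfect certificate with a number of distributions exponential in $d$. We use one number, whose definition does not depend on the classifier.

Amplifying a vote until a randomly guessed counterexample becomes detectable is the idea behind the inclusion $\mathsf{MA}\subseteq\mathsf{PP}$ (Vereshchagin, 1992). We combine it with the Rényi-divergence argument of Li et al. (2019). Our lower bound uses Shannon's random coding and a maximal-determinant choice as in Auerbach's lemma.

## 2. Preliminaries and Background

We place the input at the origin and call its label $y_0\in[C]$. A *base classifier* $F$ assigns labels in $[C]$ to points of $\mathbb R^d$ measurably. It may be randomized, with independent randomness at each evaluation. This corresponds to the $[0,1]$-valued functions in the DSRS optimization problem. We write $F_0$ for the classifier being certified.

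The smoothing distribution $\mathcal P$ always has a density. Define
$$f_F(v)_c=\Pr_{z\sim\mathcal P}[F(v+z)=c],\qquad \mu_F(v)=f_F(v)_{y_0}-\max_{c\ne y_0}f_F(v)_c .$$
The smoothed classifier is correct at $v$ when the margin $\mu_F(v)$ is positive; ties count as errors. The norm is Euclidean except in Theorem 4.

**Definition 1 (Robust Radii).** For $0<\gamma\le1$, let
$$r_{\mathsf{tight}}=\inf\{\|v\|:\mu_{F_0}(v)\le0\},\qquad r_\gamma=\inf\{\|v\|:\mu_{F_0}(v)<\gamma\}.$$

No valid certificate exceeds $r_{\mathsf{tight}}$. Since $\mu_{F_0}$ is continuous, $r_\gamma\uparrow r_{\mathsf{tight}}$ as $\gamma\downarrow0$.

**Smoothing Distributions.** Write $\mathcal N(s)$ for $\mathcal N(0,s^2I_d)$. The generalized Gaussian $\mathcal N^{\mathsf g}(k,\sigma)$ has density proportional to $\|z\|^{-2k}e^{-\|z\|^2/(2\sigma'^2)}$, where $\sigma'^2=\sigma^2d/(d-2k)$. Put $a=d/2-k$. Then $a\|z\|^2/(\sigma^2d)$ has the gamma law $\Gamma(a,1)$, whose distribution function we denote by $\Gamma\mathrm{CDF}_a$.

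We call $\mathcal P$ *admissible* if $\mathcal P=\mathcal N^{\mathsf g}(k,\sigma)$ for an integer $k\ge1$ with $d/2-15\le k<d/2$. This is the range in the DSRS theorem.

## 3. Grouped DSRS Overview

**Definition 2 (Group Statistic).** A *statistic of size $n$* is a functional
$$S(F)=\mathbb E\,\psi\big(w_1,\dots,w_n,F(w_1),\dots,F(w_n)\big),$$
where $(w_1,\dots,w_n)$ has a fixed density on $(\mathbb R^d)^n$ and $\psi$ is a fixed measurable function into $[0,1]$.

DSRS reads the true-class probabilities $P_A$ under $\mathcal P$ and $Q_A$ under an additional distribution $\mathcal Q$. Both have size one. After affine rescaling, so does every integral of $\mathbf 1[F=y_0]$ against an integrable kernel. This covers the general framework of Li et al. (2022, Appendix L). The squared $\ell_2$ gradient norm used by Mohapatra et al. (2020) has size two.

**Definition 3 ($r_{\mathsf{cert}}$).** For a family $\mathcal S$ of statistics and a tolerance $\zeta\ge0$, let
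$$r_{\mathsf{cert}}(\mathcal S,\zeta)=\inf\big\{\|\delta\|:\ \mu_F(\delta)\le0\text{ for some }F\text{ with }|S(F)-S(F_0)|\le\zeta\text{ for all }S\in\mathcal S\big\}.$$

The DSRS radius corresponds to $\mathcal S=\{P_A,Q_A\}$ and $\zeta=0$. Adding statistics, lowering $\zeta$, or restricting $F$ to deterministic classifiers can only increase $r_{\mathsf{cert}}$. The certificate is valid for all classifiers. Hypotheses on $F_0$ serve only to show that it is large.

**Additional Distribution.** Draw one shift $u\sim\pi$ and independent $z_1,\dots,z_n\sim\mathcal P$, and evaluate $F$ at the points $u+z_i$. Let $N_c$ count the votes for class $c$. The *vote statistic* is
$$V_{\pi,n,\gamma}(F)=\Pr\big[N_{y_0}-N_c<\gamma n/2\ \text{ for some }c\ne y_0\big].$$
For very large $n$, it is natural to expect this number to detect shifts at which the smoothed classifier fails. The issue is how small $n$ can be.

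## 4. Theoretical Analysis of Grouped DSRS

### One additional probability certifies nearly the true radius.

**Theorem 1.** *Let $\mathcal P$ be admissible, $0<\gamma\le1$, $0<\eta\le\gamma/16$ and $K>0$. Put*
$$\pi=\mathcal N(\eta\sigma),\qquad \zeta=e^{-K^2d/(2\eta^2)},\qquad n=\lceil 8\gamma^{-2}\ln(C/\zeta)\rceil .$$
*Then, for every base classifier $F_0$,*
$$r_{\mathsf{cert}}(\{V_{\pi,n,\gamma}\},\zeta)\ \ge\ \min\{r_\gamma,K\sigma\sqrt d\}-\eta\sigma\Big(\sqrt d+2\sqrt{\ln(12/\gamma)}\Big).$$

*Proof sketch.* The full proof is in Appendix A.2. Adding $\mathcal N(\eta\sigma)$ changes an admissible distribution by at most $\eta$ in total variation, in every dimension. So a group centered at an adversarial example fails the vote with constant probability. A group centered at the input fails with probability exponentially small in $(r_\gamma/(\eta\sigma)-\sqrt d)^2$. A Gaussian change of measure then forces the two centers to be far apart. ∎

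**Remark.** For fixed $\gamma,\eta,K$, the group size is $O(d+\ln C)$, and only $O(d)$ bits of the probability are needed. Concentration implies $r_{0.006}\ge0.14\sigma\sqrt d$ for large $d$, by Lemma A.4 and the numerical values quoted below. Theorem 1 replaces that sufficient condition by robustness of the smoothed classifier itself, which is necessary up to the margin. Dividing by $\sqrt d$ gives an $\ell_\infty$ certificate.

### Group size compensates for errors inside the ball.

Fix $P_{\mathsf{con}}\in(0,1)$ and define $T$ by $\Pr_{z\sim\mathcal N(\sigma)}[\|z\|\le T]=P_{\mathsf{con}}$. Let
$$\mathrm{err}_F(v)=\Pr_{z\sim\mathcal P}\big[F(v+z)\ne y_0\text{ and }\|v+z\|\le T\big].$$

**Definition 4 ($\epsilon$-Concentration).** $F_0$ is *$\epsilon$-concentrated* if $\mathrm{err}_{F_0}(v)\le\epsilon$ whenever $\|v\|\le\sigma\sqrt d$.

For $\epsilon=0$, this says that $F_0$ is correct almost everywhere on the ball of radius $T$. That is exactly the $(\sigma,P_{\mathsf{con}})$-concentration of Li et al.

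**Theorem 2.** *Fix $a\in\{\frac12,1,\dots,15\}$, $\kappa\in(0,1)$ and $\epsilon_0>0$ with*
$$\Gamma\mathrm{CDF}_a\big((1-\kappa^2)a\big)>\tfrac12+\epsilon_0. \tag{1}$$
*There are $c,A,d_0>0$ with the following property. Let $d\ge d_0$, let $\mathcal P$ be admissible with $d/2-k=a$, and let $n\ge1$. Then there is one statistic $S$ of size $n$ such that, for every $\epsilon\in[0,\epsilon_0]$ and every $\epsilon$-concentrated $F_0$,*
$$r_{\mathsf{cert}}(\{S\},e^{-Ad})\ \ge\ \sigma\min\Big\{\kappa\sqrt d,\ c\sqrt{n\ln(1/\epsilon)}-1\Big\},$$
*where $\ln(1/0)=\infty$.*

*Proof sketch.* The full proof is in Appendix A.3. We count only the wrong votes that land in the ball. By (1), an adversarial example raises their expected fraction above $\epsilon_0$ by a constant. For $F_0$, such an excess has probability $\epsilon^{\Omega(n)}$. ∎

**Remark.** (1) Li et al. (2022, Appendix F.3) tabulate $\Gamma\mathrm{CDF}_a(0.98a)$. Its smallest value is $0.5033$, and it is $0.5507$ at their ImageNet setting $a=4$. So $\kappa=0.14$ is allowed for every $a$ with $\epsilon_0=0.003$, and for $a=4$ with $\epsilon_0=0.05$. Sharper constants at $\epsilon=0$ were already computed numerically by Shu et al. (2024). The new content is the range $\epsilon>0$.

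(2) For $n=1$, $S$ is a known multiple of $1-Q_A$, where $\mathcal Q$ is $\mathcal P$ convolved with a Gaussian and truncated to the ball. This is ordinary DSRS, and it reaches radius $\kappa\sigma\sqrt d$ with an error rate $e^{-O(d)}$. Moreover, $S=0$ is equivalent to $Q_A=1$ for the truncated generalized Gaussian, so Theorem 2 of Li et al. follows.

(3) The error bound in Definition 4 has to be local. A linear classifier with boundary at distance $\sigma/\sqrt\epsilon$ has $\mathrm{err}_{F_0}(0)\le\epsilon$ by Chebyshev's inequality, but its true radius is independent of $d$.

### The group size is optimal.

**Theorem 3.** *Let $\mathcal P$ be any smoothing density with $\mathbb E\|z\|^2\le\sigma^2d$. Let $0<\epsilon<1/2$ and $m,n\ge1$. Let $\mathcal S$ consist of at most $m$ statistics of size one, together with further statistics whose sizes sum to at most $n$. Suppose that*
$$r:=64\sigma\sqrt{n\ln(1/\epsilon)+\ln m}\ \le\ \sigma\sqrt d .$$
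*Then there are randomized classifiers $F_0,F_1$ and $\delta\in\{\pm r/\sqrt d\}^d$ such that:*

1. *$F_0$ errs with probability at most $3\epsilon/4$ at every point;*
2. *$S(F_0)=S(F_1)$ for all $S\in\mathcal S$;*
3. *$\mu_{F_1}(\delta)\le-1/5$.*

*Thus $F_0$ is $\epsilon$-concentrated and $r_{1-2\epsilon}=\infty$, yet $r_{\mathsf{cert}}(\mathcal S,0)\le r$.*

*For any $\zeta>0$ and $R<\infty$, there are also deterministic $F_0,F_1$ whose statistics differ by at most $\zeta$, with $f_{F_0}(v)_{y_0}\ge1-\epsilon$ for $\|v\|\le R$ and $\mu_{F_1}(\delta)<0$.*

*Proof sketch.* The full proof is in Appendix B. We construct $e^{\Omega(r^2/\sigma^2)}$ disjoint cells, each holding most of the mass of some shift of $\mathcal P$. The statistics are polynomials in the error rates on these cells. We then follow a curve on which all the polynomials are constant while the error rate on one cell rises to one. ∎

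**Corollary 1.** *In the setting of Theorem 2, let $0<\epsilon\le\epsilon_0$. Let $r^*$ be the best radius that $P_A$ and further statistics of total size at most $n$ can guarantee, with $\zeta=0$, for all $\epsilon$-concentrated classifiers. Once $d$ and $n\ln(1/\epsilon)$ exceed a constant,*
$$r^*=\Theta\Big(\sigma\sqrt{\min\{d,\ n\ln(1/\epsilon)\}}\Big).$$

**Remark.** Fix $\gamma<1$ and take $\epsilon=(1-\gamma)/2$ in Theorem 3. With $n=o(d)$ and $m=e^{o(d)}$, only radius $o(\sigma\sqrt d)$ is certified for some classifier with $r_\gamma=\infty$. So the linear dependence on $d$ in Theorem 1 is optimal. Groups are also unavoidable: with ordinary distributions fixed in advance, removing concentration takes $e^{\Omega(d)}$ of them. Since $\|\delta\|_\infty=r/\sqrt d$, the same lower bounds hold for a constant $\ell_\infty$ radius.

### The certificate extends to every norm and every smoothing density.

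Write $\mathrm{TV}$ for total variation distance.

**Theorem 4.** *Measure all radii in an arbitrary norm. Let $\gamma,\eta\in(0,1)$ and $0<R_0\le R$. Choose $0<\rho\le\eta R_0/3$ such that $\mathrm{TV}(\mathcal P,\mathcal P+v)\le\gamma/16$ for $\|v\|\le\rho$. Put*
$$b=\frac3\eta\Big(d\ln\frac{2R}\rho+\ln\frac{12}\gamma\Big),\qquad \zeta=(1+R/R_0)^{-b},\qquad n=\lceil8\gamma^{-2}\ln(C/\zeta)\rceil .$$
*Let $\pi$ have density proportional to $(1+\|u\|/R_0)^{-b}$ on $\{\|u\|\le R\}$. Then every base classifier with $r_\gamma\ge R_0$ satisfies*
$$r_{\mathsf{cert}}(\{V_{\pi,n,\gamma}\},\zeta)\ge(1-\eta)\min\{r_\gamma,R\}.$$

*Proof sketch.* The full proof is in Appendix C. An adversarial example makes the vote fail on a small ball of shifts. The steep weight lets that ball outweigh all shifts that are farther from the input. ∎

**Remark.** A suitable $\rho$ always exists, because translation is continuous in $L^1$. For $\mathcal P=\mathcal N(\sigma)$ we have $\mathrm{TV}(\mathcal P,\mathcal P+v)\le\|v\|_2/(2\sigma)$. Hence $n=O(d\ln d+\ln C)$ suffices for $\ell_2$ radii of order $\sigma\sqrt d$ and for $\ell_\infty$ radii of order $\sigma$. In the second case the guarantee is relative to the $\ell_\infty$ radius itself, with no conversion from $\ell_2$.

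## 5. Computing the Certificate

No dual optimization is needed. In the setting of Theorem 1, let $\bar q\le1$ be any upper bound on $V_{\pi,n,\gamma}(F_0)$. Lemmas A.1–A.3 show that
$$\eta\sigma\Big(\sqrt{2\ln(1/\bar q)}-\sqrt{2\ln(4/\gamma)}\Big)$$
is a certified radius whenever it is positive. It meets the bound of Theorem 1 if $\bar q\le V_{\pi,n,\gamma}(F_0)+\zeta$.

**Precision.** Polynomially many Monte Carlo samples do not give tolerance $e^{-\Theta(d)}$. Such precision is needed even under exact concentration. To see this, take $F_0\equiv y_0$, statistics of total size $N$, and the $M=\lfloor e^{r^2/(128\sigma^2)}/24\rfloor$ cells of Lemma B.1. Some cell receives at most $N/M$ sample points in expectation. Mislabeling it changes each statistic by at most $N/M$ and creates an adversarial example at distance $r$.

## 6. Conclusion

One probability about a group of $\Theta(d)$ correlated samples replaces the concentration assumption in DSRS, and no smaller order of total size does so. Two questions remain open: whether the factor $\ln d$ for standard Gaussian smoothing is necessary, and whether Theorem 3 holds with the largest group size in place of the total size.

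## References

- Blum, A., Dick, T., Manoj, N., and Zhang, H. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 2020.
- Cohen, J., Rosenfeld, E., and Kolter, J. Z. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- Ettedgui, R., Araujo, A., Pinot, R., Chevaleyre, Y., and Atif, J. Towards evading the limits of randomized smoothing: A theoretical analysis. arXiv:2206.01715, 2022.
- Kumar, A., Levine, A., Goldstein, T., and Feizi, S. Curse of dimensionality on randomized smoothing for certifiable robustness. *ICML*, 2020.
- Lecuyer, M., Atlidakis, V., Geambasu, R., Hsu, D., and Jana, S. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.
- Li, B., Chen, C., Wang, W., and Carin, L. Certified adversarial robustness with additive noise. *NeurIPS*, 2019.
- Li, L., Zhang, J., Xie, T., and Li, B. Double sampling randomized smoothing. *ICML*, 2022.
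- Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- Mohapatra, J., Ko, C.-Y., Weng, T.-W., Chen, P.-Y., Liu, S., and Daniel, L. Higher-order certification for randomized smoothing. *NeurIPS*, 2020.
- Shu, Y., Xiao, X., Wang, D., Cao, Y., Chen, S., Xue, M., Li, L., and Li, B. Effects of exponential Gaussian distribution on (double sampling) randomized smoothing. *ICML*, 2024.
- Vereshchagin, N. On the power of PP. *Structure in Complexity Theory*, 1992.
- Yang, G., Duan, T., Hu, J. E., Salman, H., Razenshteyn, I., and Li, J. Randomized smoothing of all shapes and sizes. *ICML*, 2020.
- Zhang, D., Ye, M., Gong, C., Zhu, Z., and Liu, Q. Black-box certification with randomized smoothing: A functional optimization based framework. *NeurIPS*, 2020.

## A. Proofs of the $\ell_2$ Certificates

### A.1. Auxiliary Lemmas

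**Lemma A.1.** *If $\mathcal P$ is admissible and $0<s\le\sigma/16$, then $\mathrm{TV}(\mathcal P,\mathcal P*\mathcal N(s))\le s/\sigma$.*

*Proof.* Let $G\sim\mathcal N(1)$ and $U\sim\mathrm{Beta}(a,k)$ be independent. Since $\|G\|^2/2\sim\Gamma(a+k,1)$, the beta–gamma identity gives $U\|G\|^2/2\sim\Gamma(a,1)$. By rotation invariance, $\sigma'\sqrt U\,G\sim\mathcal P$. Consequently $\sigma'\sqrt{U+t}\,G\sim\mathcal P*\mathcal N(s)$, where
$$t=\frac{s^2}{\sigma'^2}=\frac{s^2}{\sigma^2}\cdot\frac a{a+k}.$$
It suffices to bound $\mathrm{TV}(U,U+t)$. Let $\varphi$ be the density of $U$.

If $a=1/2$, then $\varphi$ is nonincreasing on $(0,\infty)$. Also $\varphi(x)\le\sqrt{k/(\pi x)}$, because $\Gamma(k+\frac12)\le\sqrt k\,\Gamma(k)$ by log-convexity. Hence
$$\mathrm{TV}(U,U+t)=\Pr[U\le t]\le2\sqrt{kt/\pi}\le s/\sigma .$$

If $a\ge1$, then $\varphi$ is log-concave. Its superlevel sets are intervals, so integrating over levels gives $\mathrm{TV}(U,U+t)\le t\sup\varphi$. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation (Lovász & Vempala, 2007, Lemma 5.5). Since $\operatorname{Var}U=ak/((a+k)^2(a+k+1))$,
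$$\mathrm{TV}(U,U+t)\le\frac{s^2}{\sigma^2}\sqrt{\frac{a(a+k+1)}k}\le\frac{s^2}{\sigma^2}\sqrt{15\cdot17}\le\frac s\sigma .\qquad∎$$

**Lemma A.2.** *Let $u\sim\mathcal N(s)$ and $h:\mathbb R^d\to[0,1]$, and suppose $\mathbb Eh(\delta+u)\ge\beta>0$.*

*(a) With $q=\mathbb Eh(u)$, we have $\|\delta\|\ge s\big(\sqrt{2\ln(1/q)}-\sqrt{2\ln(1/\beta)}\big)$.*

*(b) Let $x\ge0$, and let $h_0:\mathbb R^d\to[0,1]$ satisfy $h_0(v)\le e^{-x^2/2}$ for $\|v\|<s(\sqrt d+x)$. If $\mathbb Eh(u)\le\mathbb Eh_0(u)+e^{-x^2/2}$, then $\|\delta\|\ge s\big(x-2\sqrt{\ln(3/\beta)}\big)$.*

*Proof.* Put $\Delta=\|\delta\|/s$. The likelihood ratio $\ell$ of $\delta+u$ to $u$ satisfies $\mathbb E\ell(u)^{1+t}=e^{t(1+t)\Delta^2/2}$. For $t>0$, Hölder's inequality gives
$$\beta\le\mathbb E[h(u)\ell(u)]\le q^{t/(1+t)}e^{t\Delta^2/2}.$$
Equivalently, $\ln(1/q)\le(1+1/t)\ln(1/\beta)+(1+t)\Delta^2/2$. The infimum of the right side over $t$ is $(\sqrt{\ln(1/\beta)}+\Delta/\sqrt2)^2$, which proves (a).

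For (b), Gaussian concentration gives $\Pr[\|u\|\ge s(\sqrt d+x)]\le e^{-x^2/2}$. Therefore $q\le3e^{-x^2/2}$. By (a),
$$x\le\sqrt{2\ln3}+\sqrt{2\ln(1/q)}\le\sqrt{2\ln3}+\sqrt{2\ln(1/\beta)}+\Delta\le2\sqrt{\ln(3/\beta)}+\Delta .\qquad∎$$

Let $h_F(v)$ be the probability of the event defining $V_{\pi,n,\gamma}$ when the shift equals $v$. Thus $V_{\pi,n,\gamma}(F)=\mathbb E_{u\sim\pi}h_F(u)$.

**Lemma A.3.** *(a) If $\mu_F(v)\ge\gamma$, then $h_F(v)\le Ce^{-n\gamma^2/8}$.*

*(b) Suppose $\mu_F(\delta)\le0$. If a random or fixed shift $v$, independent of $z\sim\mathcal P$, satisfies $\mathrm{TV}(v+z,\delta+z)\le\gamma/16$, then $\mathbb Eh_F(v)\ge\gamma/4$.*

*Proof.* Put $X_c=(N_{y_0}-N_c)/n$. In (a), each $X_c$ with $c\ne y_0$ is an average of $n$ independent $[-1,1]$-valued variables with mean at least $\gamma$. Hoeffding's inequality and a union bound give the claim.

In (b), choose $c\ne y_0$ with $f_F(\delta)_c\ge f_F(\delta)_{y_0}$. Under the shift $v$, the total variation bound gives $\mathbb EX_c\le\gamma/8$. On the other hand, $\mathbb EX_c\ge\gamma/2-\frac32\Pr[X_c<\gamma/2]$. Hence this probability is at least $\gamma/4$. ∎

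**Lemma A.4.** *For admissible $\mathcal P$ with $a$ fixed, and fixed $\kappa'\in(0,1)$,*
$$\liminf_{d\to\infty}\ \inf_{\|\delta\|\le\kappa'\sigma\sqrt d}\Pr[\|\delta+z\|\le T]\ \ge\ \Gamma\mathrm{CDF}_a\big((1-\kappa'^2)a\big).$$

*Proof.* We have
$$\frac{\|\delta+z\|^2}{\sigma^2d}\le\kappa'^2+\frac{\|z\|^2}{\sigma^2d}+\frac{2\langle\delta,z\rangle}{\sigma^2d}.$$
The middle term is a $\Gamma(a,1)$ variable divided by $a$. The last has mean zero and variance at most $4/d$, because $\mathbb Ezz^{\mathsf T}=\sigma^2I_d$. Also $T^2/(\sigma^2d)\to1$ by the law of large numbers. Chebyshev's inequality and continuity of $\Gamma\mathrm{CDF}_a$ finish the proof. ∎

### A.2. Proof of Theorem 1

Put $s=\eta\sigma$, $R=\min\{r_\gamma,K\sigma\sqrt d\}$ and $x=R/s-\sqrt d$. If $x<0$, there is nothing to prove. Otherwise $0\le x\le K\sqrt d/\eta$, so $\zeta\le e^{-x^2/2}$. Lemma A.3(a) gives $h_{F_0}(v)\le\zeta$ for $\|v\|<R$.

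Suppose $|V_{\pi,n,\gamma}(F)-V_{\pi,n,\gamma}(F_0)|\le\zeta$ and $\mu_F(\delta)\le0$. By Lemma A.1,
$$\mathrm{TV}(\delta+u+z,\delta+z)\le\eta\le\gamma/16 .$$
Lemma A.3(b) then gives $\mathbb Eh_F(\delta+u)\ge\gamma/4$. Apply Lemma A.2(b) with $h=h_F$, $h_0=h_{F_0}$ and $\beta=\gamma/4$. It yields
$$\|\delta\|\ge R-s\sqrt d-2s\sqrt{\ln(12/\gamma)}.\qquad∎$$

### A.3. Proof of Theorem 2

By (1), we can choose $\kappa'\in(\kappa,1)$ and $0<\theta\le\min\{1/16,(\kappa'-\kappa)/2\}$ with
$$\Gamma\mathrm{CDF}_a\big((1-\kappa'^2)a\big)\ge\tfrac12+\epsilon_0+4\theta .$$
Put $s=\theta\sigma$, $R=\kappa'\sigma\sqrt d$, $\lambda=\epsilon_0+\theta$ and $A=1/(2\theta^2)$.

For a shift $v$, let $W$ be the fraction of the points $v+z_1,\dots,v+z_n$ that have norm at most $T$ and are misclassified. Define
$$g_F(v)=\Pr[W>\lambda],\qquad S(F)=\mathbb E_{u\sim\mathcal N(s)}\,g_F(u).$$
This is a statistic of size $n$.

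**The event is rare for $F_0$.** Let $\mathrm{KL}(\lambda\|\epsilon)$ denote binary relative entropy. The ratio $\mathrm{KL}(\lambda\|\epsilon)/\ln(1/\epsilon)$ is positive and continuous on $(0,\epsilon_0]$, and tends to $\lambda$ as $\epsilon\to0$. It is therefore at least some $c'>0$. The Chernoff bound gives
$$g_{F_0}(v)\le\epsilon^{c'n}\qquad\text{for }\|v\|<R,$$
and this also holds for $\epsilon=0$.

**The event is common near an adversarial example.** Suppose $|S(F)-S(F_0)|\le e^{-Ad}$ and $\mu_F(\delta)\le0$. We may assume $\|\delta\|<R$. For large $d$, Lemma A.4 gives
$$\Pr[\|\delta+z\|\le T]\ge\tfrac12+\epsilon_0+3\theta .$$
Since $f_F(\delta)_{y_0}\le\frac12$, we obtain $\mathrm{err}_F(\delta)\ge\epsilon_0+3\theta$. Under the random shift $\delta+u$, Lemma A.1 gives $\mathbb EW\ge\epsilon_0+2\theta=\lambda+\theta$. As $W\le1$, it follows that $\mathbb Eg_F(\delta+u)\ge\theta$.

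**Comparison.** Let
$$x=\min\Big\{R/s-\sqrt d,\ \sqrt{2c'n\ln(1/\epsilon)}\Big\}.$$
Then $0\le x\le\sqrt d/\theta$, so $e^{-Ad}\le e^{-x^2/2}$. Lemma A.2(b) applies with $\beta=\theta$. Since $2\theta\sqrt{\ln(3/\theta)}\le1$, it gives $\|\delta\|\ge sx-\sigma$. For large $d$ we have $R-s\sqrt d-\sigma\ge\kappa\sigma\sqrt d$. The theorem follows with $c=\theta\sqrt{2c'}$. ∎

## B. Proof of the Lower Bound

### B.1. Auxiliary Lemmas

**Lemma B.1.** *Suppose $\mathbb E\|z\|^2\le\sigma^2d$ and $0<r\le\sigma\sqrt d$. Let $M$ be a positive integer with $24M\le e^{r^2/(128\sigma^2)}$. Then there are disjoint measurable sets $D_1,\dots,D_M$ and vectors $\delta_j\in\{\pm r/\sqrt d\}^d$ with $\Pr[\delta_j+z\in D_j]\ge3/5$.*

*Proof.* Draw $\chi_1,\dots,\chi_{2M}$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Put $\delta_j=r\chi_j$ and
$$D_j=\{w:\langle w,\chi_j\rangle>r/2,\ \ \langle w,\chi_l\rangle\le r/2\text{ for all }l\ne j\}.$$
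These sets are disjoint.

With probability at least $8/9$ we have $\|z\|\le3\sigma\sqrt d$, and then $\|\delta_j+z\|\le4\sigma\sqrt d$. If $\delta_j+z\notin D_j$, then either $\langle z,\chi_j\rangle\le-r/2$, or $\langle\delta_j+z,\chi_l\rangle>r/2$ for some $l\ne j$. For such $z$, Hoeffding's inequality bounds the probability of each of these $2M$ events by $e^{-r^2/(128\sigma^2)}$.

The overall failure probability is thus at most $1/9+1/12<1/5$. Fix vectors for which the failure probability, averaged over $j$, is below $1/5$. At least $M$ indices then have failure probability at most $2/5$. ∎

**Lemma B.2.** *If $B\ge m(1+4/\epsilon^2)$, the common kernel of any $m$ linear functionals on $\mathbb R^B$ contains a vector with one coordinate equal to $1$ and all others at most $\epsilon/2$ in absolute value.*

*Proof.* The orthogonal projection $\Pi$ onto the kernel has trace at least $B-m$. So $\Pi_{ii}\ge1-m/B$ for some $i$. The vector $g=\Pi e_i/\Pi_{ii}$ has $g_i=1$ and
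$$\sum_{j\ne i}g_j^2=\frac1{\Pi_{ii}}-1\le\frac m{B-m}\le\frac{\epsilon^2}4.\qquad∎$$

The next lemma is the main step. It says that a polynomial map of small total degree has a level set that starts in the unit cube and reaches far outside it in a single coordinate.

**Lemma B.3.** *Let $\Phi=(\Phi_1,\dots,\Phi_\ell)$ consist of real polynomials on $\mathbb R^L$ with $\deg\Phi_j\le n_j$, where $n_j\ge1$ and $\sum_jn_j\le n$. Let $H\ge3$ and $L\ge(2\cdot10^5H)^n$. Then there are $x\in[-1,1]^L$, $x'\in\mathbb R^L$ and an index $i$ with*
$$\Phi(x')=\Phi(x),\qquad x'_i=H-2,\qquad |x'_j|\le2\quad(j\ne i).$$

*Proof.* Let $p\le n$ be the largest rank of the Jacobian of $\Phi$ on $\mathbb R^L$. If $p=0$, then $\Phi$ is constant and the claim is immediate. Otherwise, reorder so that $\nabla\Phi_1,\dots,\nabla\Phi_p$ are independent at some point.

**Step 1: a maximal determinant.** The polynomial
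$$\omega(x;v_1,\dots,v_p)=\det\big[\langle\nabla\Phi_j(x),v_l\rangle\big]_{j,l\le p}$$
is nonzero and has total degree at most $n$. Fix a maximizer $(x;v_1,\dots,v_p)$ of $|\omega|$ on $[-1,1]^{(p+1)L}$, and divide $\omega$ by its value there.

We use Bernstein's growth inequality: a univariate polynomial $P$ of degree at most $n$ satisfies
$$|P(\xi)|\le\max_\pm\big|\xi\pm\sqrt{\xi^2-1}\big|^n\,\max_{[-1,1]}|P|\qquad(\xi\in\mathbb C).$$
On lines through the origin, with $\xi=6$, it gives $|\omega|\le12^n$ at real points of sup norm at most $6$. Now take a complex point $w'+\sqrt{-1}\,w''$ of sup norm at most $3$. Apply the inequality to $\xi\mapsto\omega(w'+\xi w'')$ at $\xi=\sqrt{-1}$. This gives $|\omega|\le(12(1+\sqrt2))^n\le30^n$ at that point.

**Step 2: a coordinate of small influence.** For $t\in\mathbb C^L$ and $\lambda\in\mathbb C^p$, put
$$X(t,\lambda)=x+t+\frac1p\sum_l\lambda_lv_l,\qquad G_0(t,\lambda)=\omega(X(t,\lambda);v_1,\dots,v_p),$$
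and, for $1\le l\le p$,
$$G_l(t,\lambda)=\omega(X(t,\lambda);v_1,\dots,v_{l-1},t,v_{l+1},\dots,v_p).$$
Each of $G_0,\dots,G_p$ has degree at most $n$ and modulus at most $30^n$ on the unit polydisc.

For $h\ge1$ and a multi-index $\alpha$, let $c_{i,l,h,\alpha}$ be the coefficient of $t_i^h\lambda^\alpha$ in $G_l$. We claim that
$$\sum_i|c_{i,l,h,\alpha}|\le30^n. \tag{2}$$
To see this, extract the coefficient of $\lambda^\alpha$, and then the part homogeneous of degree $h$ in $t$. Finally, average over multiplication of the coordinates $t_i$ by independent $h$-th roots of unity. Each operation is an average of unimodular multiples of rotated copies, so it preserves the bound $30^n$. What remains is $\sum_ic_{i,l,h,\alpha}t_i^h$, whose maximum modulus on the polydisc is the left side of (2).

There are at most $(p+1)n\binom{n+p}p\le12^n$ relevant triples $(l,h,\alpha)$. Hence some index $i$ satisfies
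$$\sum_{l,h,\alpha}|c_{i,l,h,\alpha}|\le360^n/L. \tag{3}$$
Fix this $i$ and put $\nu=(360H)^n/L\le540^{-n}$.

**Step 3: following a level set.** Write $J(\tau,\lambda)=G_0(\tau e_i,\lambda)$. By multilinearity, $G_l(\tau e_i,\lambda)=\tau E_l(\tau,\lambda)$ for $l\ge1$, where $E_l$ is the determinant with $e_i$ in slot $l$. For $0\le\tau\le H$ and $\|\lambda\|_\infty\le1$, (3) gives
$$|J(\tau,\lambda)-J(0,\lambda)|\le\nu,\qquad |E_l(\tau,\lambda)|\le\nu/H .$$
Since $J(0,0)=1$, Schwarz's lemma gives $|J(0,\lambda)-1|\le2\cdot30^n\|\lambda\|_\infty$. Therefore $J\ge1/2$ on the real region
$$0\le\tau\le H,\qquad\|\lambda\|_\infty\le30^{-n}/8 .$$

In this region, solve
$$\dot\lambda_l=-p\,E_l(\tau,\lambda)/J(\tau,\lambda),\qquad\lambda(0)=0 .$$
As long as the solution stays there, $\|\lambda(\tau)\|_\infty\le2n\nu\le30^{-n}/9$. It never reaches the boundary in $\lambda$, so it exists on all of $[0,H]$.

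The curve $x(\tau)=X(\tau e_i,\lambda(\tau))$ starts at $x$ and has velocity $e_i-\sum_l(E_l/J)v_l$. By Cramer's rule, this velocity is orthogonal to $\nabla\Phi_1,\dots,\nabla\Phi_p$. These gradients are independent because $J\ne0$, so by maximality of $p$ they span the remaining gradients. Thus $\Phi$ is constant along the curve.

Every coordinate other than the $i$-th stays in $[-2,2]$. The $i$-th starts at a value at most $1$ and ends at a value at least $H-2$. The intermediate value theorem supplies $x'$. ∎

### B.2. Proof of Theorem 3

Put $L=\lceil(10^6/\epsilon)^n\rceil$, $B=\lceil m(1+4/\epsilon^2)\rceil$ and $M=LB$. Since $\epsilon<1/2$,
$$24M\le240\,m\,\epsilon^{-2}(10^6/\epsilon)^n\le m\,\epsilon^{-31n}\le e^{r^2/(128\sigma^2)}.$$
Take the cells of Lemma B.1 and fix a label $y_1\ne y_0$. For $\xi\in[0,1]^M$, let $F_\xi$ output $y_1$ with probability $\xi_j$ on $D_j$, and output $y_0$ in all other cases.

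Given the sample points, the probability of any label pattern is a product of affine functions of $\xi$, one for each point. So $S(F_\xi)$ is a polynomial in $\xi$ of degree at most the size of $S$.

**Statistics of size one.** Split the cells into $L$ blocks of size $B$. On each block $i$, apply Lemma B.2 to the linear parts of the $m$ statistics of size one. This gives a vector $g^{(i)}\in\mathbb R^M$ supported on that block. Those statistics are constant on the affine family
$$\xi(t)=\frac\epsilon2\mathbf 1+\frac\epsilon4\sum_{i=1}^Lt_i\,g^{(i)} .$$

**The remaining statistics.** They are polynomials in $t$ whose degree bounds sum to at most $n$. Lemma B.3 with $H=4/\epsilon$ gives $x,x'$ and $i$.

All coordinates of $\xi(x)$ lie in $[\epsilon/4,3\epsilon/4]$. Outside block $i$, the coordinates of $\xi(x')$ lie in $[0,\epsilon]$. On block $i$ they equal $\epsilon/2+(1-\epsilon/2)g^{(i)}_j$. One of them, say at cell $j^*$, equals $1$, and the others lie in $[0,\epsilon]$.

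Hence $F_0=F_{\xi(x)}$ and $F_1=F_{\xi(x')}$ are classifiers satisfying claims 1 and 2. At $\delta=\delta_{j^*}$ we have $f_{F_1}(\delta)_{y_1}\ge3/5$, which proves claim 3.

**Deterministic classifiers.** Let $F_\xi^{N}$ output $y_1$ at $w\in D_j$ when the fractional part of $N\langle w,e_1\rangle$ is below $\xi_j$, and output $y_0$ in all other cases. A rapidly oscillating bounded periodic function converges weak-* in $L^\infty$ to its mean. So, as $N\to\infty$, the label indicators of $F_\xi^N$ converge weak-* to the label probabilities of $F_\xi$.

Their tensor products also converge weak-*, because product functions span a dense subspace of $L^1$. Thus $S(F^N_\xi)\to S(F_\xi)$ for each statistic. The translates of the smoothing density over a bounded set are relatively compact in $L^1$, so the smoothed probabilities converge uniformly on bounded sets. Taking $N$ large for both $\xi(x)$ and $\xi(x')$ proves the last assertion. ∎

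### B.3. Proof of Corollary 1

Theorem 2 gives the lower bound on $r^*$. If $64\sqrt{n\ln(1/\epsilon)}\le\sqrt d$, Theorem 3 with $m=1$ gives the upper bound.

Otherwise, take the classifier that outputs $y_0$ on the ball of radius $T$ and $y_1$ outside it. It is $0$-concentrated. For $\|\delta\|=T$, the ball lies in a half-space whose boundary passes through $\delta$. By symmetry of $\mathcal P$, the margin at $\delta$ is nonpositive. Hence $r^*\le T=O(\sigma\sqrt d)$. ∎

## C. Proof of Theorem 4

Let $\mathcal B$ be the closed ball of radius $R$ in the given norm, and put $r=\min\{r_\gamma,R\}\ge R_0$. Define
$$I(h)=\frac1{\operatorname{vol}\mathcal B}\int_{\mathcal B}(1+\|u\|/R_0)^{-b}\,h(u)\,du .$$
Then $V_{\pi,n,\gamma}(F)=I(h_F)/I(1)$ and $I(1)\le1$.

Lemma A.3(a) gives $h_{F_0}(u)\le\zeta$ for $\|u\|<r$. Any $F$ whose statistic is within $\zeta$ of that of $F_0$ therefore satisfies
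$$I(h_F)\le2\zeta+(1+r/R_0)^{-b}\le3(1+r/R_0)^{-b}. \tag{4}$$

Suppose $\mu_F(\delta)\le0$. We may assume $\delta\in\mathcal B$. Put $t=\rho/(2R)$. The set $(1-t)\delta+t\mathcal B$ lies in $\mathcal B$, has relative volume $t^d$, and consists of points within distance $\rho$ of $\delta$. By Lemma A.3(b), $h_F\ge\gamma/4$ on this set. Hence
$$I(h_F)\ge\frac{\gamma t^d}4\Big(1+\frac{\|\delta\|+\rho}{R_0}\Big)^{-b}. \tag{5}$$
Comparing (4) and (5),
$$R_0+\rho+\|\delta\|\ge(R_0+r)\,(\gamma t^d/12)^{1/b}=(R_0+r)\,e^{-\eta/3}.$$
Therefore $\|\delta\|\ge r-\frac\eta3(R_0+r)-\rho\ge(1-\eta)r$. ∎
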